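# An Elementary Proof of the Source-Channel Correspondence for Binary Slepian-Wolf Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He and Jagmohan showed that, under density evolution, Slepian-Wolf coding with LDPC (low-density parity-check) coset codes reduces to coding for a binary-input output-symmetric channel. We give a short, self-contained proof of their result for every memoryless binary source with finite-alphabet side information. It covers the density evolution formula, the concentration theorem for regular ensembles at a fixed iteration, and the existence, capacity and uniqueness (up to equivalence) of the channel. The channel is treated without the theory of symmetric densities. The main saving is in the concentration theorem, where Markov's inequality replaces the usual martingale argument.

## I. Introduction

Let $(X_v,Y_v)$, $1\le v\le n$, be independent pairs with law $P(x,y)$ on $\{0,1\}\times\mathcal Y$, where $\mathcal Y$ is finite. An encoder sends the syndrome of $(X_v)$ under an LDPC code, and a decoder that knows $(Y_v)$ runs belief propagation. The main result of Chen, He and Jagmohan [1, Theorems 3–5] has three parts:

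1. On a tree, the sign-corrected messages obey the density evolution formula of channel coding.
2. On a random regular graph, the fraction of wrong messages at a fixed iteration concentrates exponentially around the value given by that formula.
3. There is an essentially unique binary-input output-symmetric (BIOS) channel with the same initial message distribution. Its capacity is $1-H(X|Y)$.

These are stated without proof in [1], whose journal version is [2]. Related dualities for individual codes appear in [3], [4].

The shortest route to the result that I know is that of Mondelli, Hassani and Urbanke [5, Sec. II]. Part 1 follows from a change of signs. Existence and capacity in Part 3 rest on four facts: the initial density is symmetric, every symmetric density comes from a channel, the capacity of that channel is given by an integral, and the same integral gives $H(X|Y)$ ([5, Props. 3 and 4], [6, Lemmas 4.28 and 4.35]). Part 2 is inherited from the concentration theorem of Richardson and Urbanke [7], and most of the work lies there. Its proof builds an exposure martingale, bounds the increments by exchanging edges, and applies Azuma's inequality. A separate estimate on tree-like neighborhoods then locates the mean. The later treatment in [8, Sec. 2.5.5] also uses martingales.

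The proof below uses none of the four facts, and it discards the martingale, the edge exchange and Azuma's inequality. Only the estimate on tree-like neighborhoods is kept. Applied to $k$ random edges instead of one, it bounds the $k$th moment of the error count, and this already gives the exponential tail. No theorem of coding theory is assumed.

Several ingredients are borrowed. The change of signs goes back to [7, Lemma 1] and is used for this problem in [5]. The channel is that of [1, Fig. 1]. Its closed form is familiar from the duality literature [4], and [9, Remark II.3] finds its capacity in a few lines, using a dither and the optimality of uniform inputs. Our direct entropy count gains only a little over that calculation. Bounding a high moment by sampling indices is the device of Hązła and Holenstein [10, Theorem 2.1], who build on [11], [12]. I have not seen it applied to the LDPC concentration theorem.

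Section II fixes notation. Section III proves Parts 1 and 2. Section IV proves Part 3 and does not depend on the concentration theorem. Section V concludes.

## II. Review of Channel Coding Notions

A code is described by a bipartite multigraph in which edge $e$ joins a variable node $v(e)$ to a check node $c(e)$. The syndrome of $\mathbf x\in\{0,1\}^n$ is
$$s_c=\bigoplus_{e:\,c(e)=c}x_{v(e)}.$$
In the regular ensemble $\mathcal C^n(d_v,d_c)$, each variable node has $d_v$ sockets and each check node has $d_c$. The $N=nd_v$ sockets on the variable side are joined to the $N$ sockets on the check side by a uniformly random perfect matching. The graph is independent of the source.

Belief propagation with *initial values* $(a_v)$ and *syndrome* $(s_c)$ starts from $m_e^{(0)}=a_{v(e)}$. For $l\ge1$ it computes check-to-variable messages $r_e^{(l)}$ and variable-to-check messages $m_e^{(l)}$ by
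$$\tanh\frac{r_e^{(l)}}2=(-1)^{s_{c(e)}}\prod_{f\ne e:\ c(f)=c(e)}\tanh\frac{m_f^{(l-1)}}2,\tag{1}$$
$$m_e^{(l)}=a_{v(e)}+\sum_{f\ne e:\ v(f)=v(e)}r_f^{(l)}.\tag{2}$$
We put $\tanh(\pm\infty)=\pm1$. If the syndrome is zero and every $a_v>-\infty$, all messages stay in $(-\infty,\infty]$, so $\infty-\infty$ never arises.

Unrolling (1) and (2) gives the *computation tree* of $m_e^{(l)}$. Its vertices are the non-backtracking walks of length at most $2l$ that start at $v(e)$ and do not begin with $e$. The *tree assumption* for a degree distribution pair $(\lambda,\rho)$ says that these walks end at distinct nodes, whose degrees are drawn from $\lambda$ and $\rho$ independently of each other and of the initial values.

Suppose that the syndrome is zero and the $a_v$ are i.i.d. with law $F^{(0)}$ on $(-\infty,\infty]$. Under the tree assumption, the terms in (1) come from disjoint subtrees and are therefore independent. The same is true in (2). So the law $F^{(l)}$ of $m_e^{(l)}$ satisfies
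$$F^{(l)}=F^{(0)}\otimes\lambda\big(\Gamma^{-1}(\rho(\Gamma(F^{(l-1)})))\big).\tag{3}$$
This merely rewrites (1) and (2) in the notation of [13]. Here $\otimes$ is convolution, $\lambda(F)=\sum_i\lambda_iF^{\otimes(i-1)}$, and $\rho(F)$ is defined likewise. The operator $\Gamma$ is the change of variables $m\mapsto(\operatorname{sgn}m,-\ln\tanh|m/2|)$, with the sign written as a bit, which turns the product in (1) into a sum.

**Definition 1.** A discrete channel $W(t|u)$ with input $u\in\{0,1\}$ is *BIOS* if its outputs can be labelled by distinct real numbers so that $W(t|1)=W(-t|0)$ for all real $t$. Outputs impossible under both inputs are ignored. Its *initial message distribution* $P^{(0)}$ is the law, under input $0$, of
$$\ell(t)=\ln\frac{W(t|0)}{W(t|1)}.$$
Its *density evolution* $(P^{(l)})$ is the solution of (3) started at $P^{(0)}$.

**Definition 2.** Two channels are *equivalent* if each can be obtained by randomized processing of the other's output. The *reduced form* of $W$ is the channel that reports $\ell(t)$ in place of $t$, that is, $W$ with outputs of equal likelihood ratio merged.

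## III. Belief Propagation, Density Evolution and Concentration

Discard every $y$ with $P(y)=0$. The Slepian-Wolf decoder runs (1) and (2) with the syndrome of $(X_v)$ and with $a_v=m_0(Y_v)$, where $m_0(y)=\ln\frac{P(0,y)}{P(1,y)}$.

Define the *signed messages*
$$\bar m_e^{(l)}=(-1)^{X_{v(e)}}m_e^{(l)},\qquad \bar r_e^{(l)}=(-1)^{X_{v(e)}}r_e^{(l)}.$$
A signed message is positive exactly when the message favors the true bit. Let $\langle P^{(l)}\rangle$ be the law of $\bar m_e^{(l)}$ under the tree assumption. Conditioning on $X_{v(e)}$ shows that this is the averaged density of [1]. In particular, $\langle P^{(0)}\rangle$ is the law of $L(X,Y)$, where
$$L(x,y)=(-1)^xm_0(y)=\ln\frac{P(x,y)}{P(x\oplus1,y)}.\tag{4}$$
Note that $L(X,Y)>-\infty$ almost surely.

**Lemma 1.** On any graph, the signed messages are almost surely the messages of belief propagation with zero syndrome and initial values $L(X_v,Y_v)$.

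*Proof.* Induct on $l$, the case $l=0$ being (4). Multiply (1) by $(-1)^{X_{v(e)}}$. By the definition of the syndrome,
$$(-1)^{X_{v(e)}}(-1)^{s_{c(e)}}=\prod_{f\ne e:\ c(f)=c(e)}(-1)^{X_{v(f)}}.$$
Since $\tanh$ is odd, we obtain (1) for the signed messages, with zero syndrome. All edges in (2) share the node $v(e)$, so multiplying (2) by the same sign gives (2) for the signed messages. ∎

**Theorem 1.** For every $(\lambda,\rho)$ and $l\ge1$, under the tree assumption,
$$\langle P^{(l)}\rangle=\langle P^{(0)}\rangle\otimes\lambda\big(\Gamma^{-1}(\rho(\Gamma(\langle P^{(l-1)}\rangle)))\big).$$

*Proof.* The values $L(X_v,Y_v)$ are i.i.d., so (3) applies by Lemma 1. ∎

Now fix $l$ and take the ensemble $\mathcal C^n(d_v,d_c)$, naming each edge by its variable socket. Put $w_e=1$ if $\bar m_e^{(l)}<0$ and $w_e=0$ if $\bar m_e^{(l)}>0$. In a tie, let $w_e$ be an independent fair bit attached to $e$. Then $Z=\sum_ew_e$ counts the wrong messages. Under the tree assumption, $w_e$ has mean
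$$p=\langle P^{(l)}\rangle\big((-\infty,0)\big)+\tfrac12\langle P^{(l)}\rangle(\{0\}).$$

**Theorem 2 (Concentration).** Let $M=(d_vd_c)^l$, $\gamma=d_cM^2$ and $\beta=1/(8\gamma)$. For every $\epsilon>0$ and $n>2\gamma/\epsilon$,
$$\Pr\{|Z-Np|>N\epsilon\}\le2e^{-\beta\epsilon^2n},$$
where the probability is over the graph in $\mathcal C^n(d_v,d_c)$, the source and the tie bits.

*Proof.* Put $k=\lfloor\epsilon n/(2\gamma)\rfloor$. Since $\epsilon n/(2\gamma)>1$, we have $k\ge\epsilon n/(4\gamma)$. Choose variable sockets $e_1,\dots,e_k$ uniformly, independently of each other and of everything else. Then
$$\mathbb E\,(Z/N)^k=\mathbb E\,[w_{e_1}\cdots w_{e_k}].\tag{5}$$

Reveal the randomness in $k$ rounds. The first step of round $j$ reveals $e_j$ and reaches its node. The later steps trace the computation tree of $e_j$, each revealing the partner of one socket and reaching that partner's node. The round ends by revealing the source pairs at the variable nodes reached and the tie bit of $e_j$. This determines $w_{e_j}$. A round has at most $M$ steps, because the tree sizes satisfy $M_0=1$ and
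$$M_i=d_v+(d_v-1)(d_c-1)M_{i-1}\le d_vd_cM_{i-1}.$$

Say that a step *collides* if its node has been reached before, in this round or an earlier one. Consider a step with no earlier collision in its round. If it is the first step, it picks a uniform variable socket. Otherwise it leaves a node new to this round through an unused socket, so it picks uniformly among the opposite sockets whose partners are still hidden.

In both cases the choice is uniform on a set of at most $N$ sockets that includes every socket of every unreached node on that side. The nodes already reached have at most $kMd_vd_c$ sockets in all. So the step collides with probability at most $kMd_vd_c/N=kMd_c/n$. Given the earlier rounds, round $j$ therefore has a collision with probability at most
$$M\cdot kMd_c/n=\gamma k/n\le\epsilon/2.$$

If there is no collision, the computation tree consists of distinct nodes, and its source pairs and tie bit are independent of everything revealed before them. In that case $w_{e_j}$ has conditional mean $p$. Hence
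$$\mathbb E\,[w_{e_j}\mid\text{earlier rounds}]\le p+\epsilon/2,$$
and (5) is at most $(p+\epsilon/2)^k$.

If $p+\epsilon\ge1$, the event $Z/N>p+\epsilon$ is empty. Otherwise Markov's inequality gives
$$\Pr\{Z/N>p+\epsilon\}\le\Big(\frac{p+\epsilon/2}{p+\epsilon}\Big)^k\le(1-\epsilon/2)^k\le e^{-\epsilon^2n/(8\gamma)}.$$
The same argument with $1-w_e$ and $1-p$ in place of $w_e$ and $p$ bounds the lower tail. ∎

*Remark:* The proof is unchanged if a tie counts as half an error. Also, this section never uses the formula for $m_0$. Theorems 1 and 2 thus hold for the mismatched decoders considered in [1], provided that $(-1)^Xm_0(Y)>-\infty$ almost surely.

## IV. The Corresponding Channel

The right side of (4) is already a log-likelihood ratio. It compares the table $P$ with the same table after $x$ is flipped. We take these two tables as the two rows of a channel:
$$W(x,y\,|\,u)=P(x\oplus u,y).\tag{6}$$
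This is the conversion of [1, Fig. 1]. Entropies and capacities are in bits.

**Theorem 3.** Let $P$ be any distribution on $\{0,1\}\times\mathcal Y$ with $\mathcal Y$ finite.

(a) The channel $W$ is BIOS, and its initial message distribution is $\langle P^{(0)}\rangle$.

(b) Its capacity $C$ satisfies $H(X|Y)+C=1$.

(c) Every BIOS channel with initial message distribution $\langle P^{(0)}\rangle$ has the same reduced form as $W$ and is equivalent to $W$.

*Proof.* (a) Take $\mathcal Y=\{1,\dots,|\mathcal Y|\}$ and give the output $(x,y)$ the label $(-1)^xy$. Flipping $x$ negates the label, so $W$ is BIOS. Under input $0$ the output has law $P$, and $\ell=L$ by (4).

(b) Let $U$ be any random input and $T$ the output. Each row of $W$ is a rearrangement of $P$, so $H(T|U)=H(X,Y)$. The output consists of one bit and a variable distributed as $Y$, so $H(T)\le1+H(Y)$. Equality holds for uniform $U$, because then $\Pr\{T=(x,y)\}=P(y)/2$. Thus
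$$C=1+H(Y)-H(X,Y)=1-H(X|Y).$$

(c) In any BIOS channel, $\ell(-t)=-\ell(t)$. So $\ell(T)$ has law $P^{(0)}$ under input $0$ and the mirror image of that law under input $1$. Hence $P^{(0)}$ determines the reduced form.

Outputs with the same value of $\ell$ have proportional pairs of transition probabilities. So $T$ can be resampled from $\ell(T)$ without knowing the input, and every channel is equivalent to its reduced form. ∎

*Remark:* By Theorem 1 and part (a), $\langle P^{(l)}\rangle=P^{(l)}$ for every $l$ and every $(\lambda,\rho)$. A degree distribution pair therefore succeeds for the source under density evolution if and only if it succeeds for $W$. If its design rate is $R$, its syndrome rate is $1-R$, and part (b) gives
$$(1-R)-H(X|Y)=C-R.$$
The gap to the Slepian-Wolf limit equals the gap to capacity, so the reduction loses nothing.

The uniqueness asserted in [1] has to be read as in part (c), as the next example shows.

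**Example 1.** Let $Y$ be a fair bit and $X=Y\oplus B$, where $B\sim\mathrm{Ber}(q)$ is independent of $Y$ and $0<q<\frac12$. Then $W$ has four outputs, and $\ell(x,y)=(-1)^{x\oplus y}\ln\frac{1-q}{q}$. The binary symmetric channel with crossover probability $q$ has only two outputs but the same initial message distribution. Up to labels, it is the reduced form of $W$.

## V. Conclusion

For a memoryless binary source with finite-alphabet side information, the result of [1] follows from three observations. Multiplying each message by the sign of its source bit removes the syndrome. The source distribution and its flip are the two rows of the corresponding channel. Finally, in a regular ensemble, the count that makes one neighborhood tree-like also controls a moment of order proportional to $n$, which yields exponential concentration.
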